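\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Gain}{\mathrm{Gain}}
\newcommand{\base}{\mathrm{base}}

\title{The Optimal Regret Reduction in Online Multiple Testing\\ after a Cold Start}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online multiple testing procedures exhaust their budget on a long run of nulls and then miss a later burst of weak signals. Hao, Zhou, Kong and Wei measure the damage by a weighted count of errors, the \textit{Weighted Regret}. Their wrapper DOMT lowers it by $\Omega(\sqrt T)$, at a worst-case overhead of $O(\sqrt T)$ and without False Discovery Rate (FDR) control in that regime. We determine the best possible reduction. Our wrapper, Relay-OMT, has bounded overhead and controls the FDR at every finite horizon. When $T_0$ nulls precede a burst with unknown $p$-value density $f$, it reduces the regret by
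\[
\Gamma_\alpha\,\big(T-T_0-\log T_0/K\big)_+-o(T-T_0),\qquad K=\textstyle\int f\log f,
\]
up to a factor arbitrarily close to one. The rate $\Gamma_\alpha$ is explicit, and converse bounds show that both the rate and the delay are optimal given $f$. Above a critical penalty ratio, which does not depend on the length of the cold start, the reduction therefore improves from $\Omega(\sqrt T)$ to $\Theta(T)$. Below that ratio, no procedure gains more than a constant multiple of its worst-case overhead.
\end{abstract}

\section{Introduction}

In Online Multiple Testing (OMT), hypotheses arrive one at a time, and each must be rejected or retained before the next is seen. Standard procedures keep the FDR below a level $\alpha$ by spending a budget that only discoveries replenish \cite{FS,JM,SAFFRON}. A long run of nulls leaves them with almost nothing to spend.

Hao et al.\ \cite{HZKW} quantify this failure by charging $a$ for each false discovery and $b$ for each missed one. Their Decoupled-OMT (DOMT) algorithm adds a random perturbation of order $t^{-1/2}$ to the threshold of a base procedure. Their main result \cite[Theorem 6]{HZKW} concerns $\rho T$ nulls followed by a burst of weak signals. If $b/a$ exceeds a threshold $M^*(\rho)$, then DOMT saves $\Omega(\sqrt T)$ in expected regret, a rate they describe as order-optimal.

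This leaves three gaps. The saving is a vanishing fraction of a regret of order $T$. The threshold $M^*(\rho)$ contains a ``Cold-Start Tax'' that diverges as $\rho\to1$. Finally, the FDR of DOMT tends to one during the cold start.

We address all three with \textit{Relay-OMT} (ROMT). It waits until the $p$-values reveal a burst, estimates their law, and then runs many virtual testers, one of which makes the real decisions. The testers start in succession, and one may start only after its predecessors have passed an observable check on their false discoveries. At most one tester is unchecked at any time, so a constant threshold can be switched on at almost no cost in FDR or regret.

Our \textbf{contributions} are as follows.
\textbf{(i) Limits}: upper bounds on the reduction available to any procedure (Section~\ref{sec:limits}).
\textbf{(ii) Algorithm}: a horizon-free wrapper with finite-sample FDR control, bounded overhead and no additional false negatives (Section~\ref{sec:alg}).
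\textbf{(iii) Analysis}: a linear reduction that matches these bounds in both rate and delay (Theorem~\ref{thm:main}).
\textbf{(iv) Extension}: a non-asymptotic bound for arbitrary base procedures and any number of bursts (Theorem~\ref{thm:any}).
Complete proofs are in the appendix.

\section{Related work}

The metric, the bursty model and the device of updating the base by its own virtual decisions come from \cite{HZKW}. We know of no earlier improvement of its main theorem. Other responses to depletion change the error criterion, through decaying memory \cite{RYWJ} or moving windows with label feedback \cite{Lu}. Recent $e$-value methods improve the use of the budget \cite{SCORE,XFR}, while \cite{GSW,Ao} work with estimated or known posterior null probabilities. These works do not determine the optimal weighted regret after a cold start.

Several of our ingredients are known. In the offline two-group model, Nie and Wu \cite{NW} showed that optimal FDR control randomizes between fixed rules; see also Heller and Rosset \cite{HR}. Our rate $\Gamma_\alpha$ is the weighted-loss analogue of their convexified frontier. Offline weighted loss is studied in \cite{SC,SXF}, in the latter through the concave majorant of the empirical distribution. We estimate false discoveries from a sparsely populated bin, following Storey \cite{Storey} and SAFFRON \cite{SAFFRON}, and we use the notion of purity from \cite{GW}. Delays of the form ``logarithm over divergence'', and the change of measure behind them, are classical \cite{Lorden,Lai}; global false-alarm constraints are treated in \cite{Tart,LPO}. Theorem~\ref{thm:any} uses the Prod update \cite{CMS}, sleeping experts \cite{BM}, and the idea of bounded regret to one benchmark \cite{EKMW,KP,SNL}. What we add is the relay, which makes the randomized frontier attainable online with finite-sample guarantees, and the resulting characterization of the optimal reduction.

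\section{Problem setup}

\textbf{The sequential decision protocol.} Round $t$ has a hidden state $Y_t\in\{0,1\}$, with $0$ denoting a null, and a $p$-value $p_t\in(0,1]$. A procedure chooses $\lambda_t\in[0,1]$ from $p_1,\dots,p_{t-1}$ and from coins independent of the stream. It rejects if $p_t\le\lambda_t$. States are never revealed. A stream is \textit{valid} if $p_t$ is uniform conditionally on $Y_t=0$ and on all earlier pairs $(Y_s,p_s)$. States and non-null $p$-values may depend arbitrarily on the past of the stream.

\textbf{Evaluation metrics.} Let $R_T$, $V_T$ and $M_T$ count rejections, false rejections and missed signals. Put $\FDP_T=V_T/\max(1,R_T)$ and $\FDR_T=\E\,\FDP_T$. For $a,b>0$ and $c=a+b$,
\[
\Reg_T=aV_T+bM_T=b\sum_{t\le T}Y_t-\Gain_T,\qquad \Gain_T:=bR_T-cV_T .
\]
The \textit{reduction} relative to a base procedure is
\[
\Delta_T=\E[\Reg_T^\base-\Reg_T]=\E[\Gain_T-\Gain_T^\base],
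\]
and $-\Delta_T$ is the \textit{overhead}.

\textbf{The bursty model.} The rounds are independent and the first $T_0$ are null. Afterwards $\P(Y_t=0)=\pi\in(0,1)$, and non-null $p$-values have an absolutely continuous distribution function $G$. Write $n=T-T_0$ and $F(x)=\pi x+(1-\pi)G(x)$, with density $f$. We assume only that
\[
0<K:=\int_0^1 f\log f<\infty .
\]
This covers every $L$-Lipschitz $G$, as assumed in \cite{HZKW}, except the uniform one, under which the $p$-values carry no information.

A base is \textit{depleted} if $C_0:=\sup_{T_0,T}\E R_T^\base<\infty$. The procedure that never rejects is depleted. So are LOND and LORD \cite{JM} in the weak-signal regime $L\alpha<1$ of \cite{HZKW}. Indeed, they satisfy $\sum_{t\le T}\lambda_t\le\alpha(R_T+1)$, which gives $\E R_T\le L\alpha(\E R_T+1)$.

\begin{remark}[Pure environments]
The $p$-values determine $F$ but not $\pi$. Let $\bar\pi=\operatorname{ess\,inf}f\in[\pi,1)$. The environment with null proportion $\bar\pi$ and alternative $(F(x)-\bar\pi x)/(1-\bar\pi)$ produces the same law of $p$-values. We call it the \textit{pure twin}, and call an environment \textit{pure} if $\pi=\bar\pi$. One-sided Gaussian alternatives are pure, as are the Beta alternatives simulated in \cite{HZKW}. Any guarantee stated in terms of $F$ must hold in the pure twin.
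\end{remark}

\section{The limits of regret reduction}\label{sec:limits}

We first bound what any procedure can gain. The proofs are deferred to Appendix~\ref{app:limits}.

\subsection{The reduction rate}

Let $F^*$ be the least concave majorant of $F$ on $[0,1]$. It is continuous and nondecreasing, with $F^*(0)=0$ and $F^*(x)\ge x$. Define
\[
h(x)=bF^*(x)-c\bar\pi x,\qquad q(x)=\frac{\bar\pi x}{F^*(x)}\ \ (x>0),\qquad q(0)=0 .
\]
In a pure burst these are the best gain per round and the least limiting FDP at average threshold $x$. The function $q$ is nondecreasing and at most one. For $\eta>0$ the \textit{reduction rate} is
\begin{equation}
\Gamma_\eta=\sup\{\E h(X):\ X\text{ a random variable in }[0,1],\ \E q(X)\le\eta\}.
\end{equation}
Put $L_F=\sup_{x>0}F(x)/x\in[1,\infty]$ and $M^\dagger=\bar\pi/(L_F-\bar\pi)<\infty$.

\begin{lemma}[Properties of the rate]\label{lem:rate}
Let $\eta\in(0,1]$.
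\begin{enumerate}
\item[(a)] $\eta\max h\le\Gamma_\eta\le\max h\le b$, and $\Gamma_u\le(u/\eta)\Gamma_\eta$ for all $u\ge\eta$.
\item[(b)] $\Gamma_\eta>0$ if and only if $b/a>M^\dagger$.
\item[(c)] If $\eta\le\bar\pi/L_F$, then $\Gamma_\eta=\eta\sup_{x>0}(h(x)/q(x))_+$.
\end{enumerate}
\end{lemma}

\subsection{The FDR and detection barriers}

\begin{theorem}[Upper bound on the gain]\label{thm:upper}
Fix a pure pair $(\pi,G)$ and $\alpha\in(0,1]$. Procedures may know $(\pi,G)$.
\begin{enumerate}
\item[(i)] If $\FDR_T\le\alpha$, then $\E\,\Gain_T\le\Gamma_\alpha n+o(n)$, uniformly in $T_0$ and in the procedure.
\item[(ii)] Suppose one procedure has $\FDR_T\le\alpha$ for all $T_0$ and $T$, and has $\E V_t=O(t^\nu)$ on the all-null stream, where $0\le\nu<1$. Then, as $\min(N,n)\to\infty$,
\[
\frac1N\sum_{T_0=N+1}^{2N}\E_{T_0}\Gain_{T_0+n}\le\Gamma_\alpha\Big(n-\frac{(1-\nu)\log N}{K}\Big)_++o(n).
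\]
\end{enumerate}
\end{theorem}

For a depleted base, $\Delta_T=\E\,\Gain_T+O(1)$, and bounded overhead implies the condition in (ii) with $\nu=0$.

\subsection{The identifiability barrier}

\begin{theorem}[Below the critical ratio]\label{thm:below}
Let the base be depleted and let $b/a<M^\dagger$. There is a constant $C=C(F,a,b,C_0)$ such that, for all $B\ge0$, any procedure with $\Delta_T\ge-B$ in the pure twin has $\Delta_T\le C(B+1)$ in the original environment.
\end{theorem}

Thus, under the $O(\sqrt T)$ overhead allowed in \cite{HZKW}, the order $\sqrt T$ cannot be beaten when $b/a<M^\dagger$. We will show that it can always be raised to $T$ when $b/a>M^\dagger$.

\section{The Relay-OMT algorithm and safety guarantees}\label{sec:alg}

\subsection{The Relay-OMT mechanism}

ROMT takes the weights $a,b$, an FDR allowance $\eta\in(0,1]$ and a false-alarm probability $\epsilon\in(0,1)$. It does not know $T$, $T_0$, $\pi$ or $G$. The base runs throughout on its own decisions $\1\{p_t\le\lambda_t^\base\}$.

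\textbf{Alarm.} Let $\phi_1,\phi_2,\dots$ enumerate the positive, rational-valued probability densities that are constant on the cells of some finite dyadic partition of $(0,1]$. Let $\omega_s=1/\log_2(s+1)-1/\log_2(s+2)$, so that $\sum_{s\ge1}\omega_s=1$. Define
\begin{gather}
\tau=\inf\Big\{t:\ \omega_s2^{-r}\prod_{u=s}^t\phi_r(p_u)\ge1/\epsilon\ \text{ for some }s,r\le t\Big\},\label{eq:tau}\\
k=\lceil2/\eta\rceil+\lfloor(\log\tau)^{1/13}\rfloor,\qquad \ell=k^5,\qquad m=k^7 .\notag
\end{gather}

\textbf{Plan.} Let $\hat F$ be the empirical distribution of $p_{\tau+1},\dots,p_{\tau+\ell}$, and let $\hat F^*$ be its least concave majorant. Among the $k$ bins $((j-1)/k,j/k]$, let $W$ have the least empirical mass, and put $\hat\pi=k\hat F(W)$. Set $\hat h(0)=\hat q(0)=0$ and, for $x>0$,
\[
\hat h(x)=b\hat F^*(x)-c(\hat\pi x+7/k),\qquad \hat q(x)=\frac{\hat\pi x+7/k}{\hat F^*(x)} .
\]
Choose targets $x_1,\dots,x_m\in\{0,1/k,\dots,1\}$ to
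\begin{equation}\label{eq:plan}
\text{maximize }\sum_i\hat h(x_i)\quad\text{subject to}\quad\frac1m\sum_i\hat q(x_i)\le\eta-\frac2k,\qquad \hat h(x_i)\ge0\ \text{ for all }i .
\end{equation}
The zero plan is feasible, and ties are broken by a fixed rule. Put $\beta_i=\hat q(x_i)$. The last constraint says that $\beta_i\le b/c$.

\textbf{Relay.} There are $m$ virtual testers, called \textit{lanes}. Lane $i$ starts in round $\tau+i\ell+1$, and its \textit{age} is the number of rounds it has played. In each round it draws a fresh proposal $\xi_t^i$ with mean $x_i$ from the two vertices of $\hat F^*$ adjacent to $x_i$. The points $0$ and $1$ count as vertices, and $\xi^i_t=x_i$ if $x_i$ is one. Since $\hat F^*=\hat F$ at vertices, averaging over the draw gives
\begin{equation}\label{eq:draw}
\E\,\xi_t^i=x_i,\qquad \E\,\hat F(\xi^i_t)=\hat F^*(x_i).
\end{equation}
At age $j$, summing over the rounds it has played, the lane records
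\[
R^i_j=\sum_t\1\{\lambda^\base_t<p_t\le\xi^i_t\},\qquad \hat V^i_j=\sum_t k\,\xi^i_t\,\1\{p_t\in W\}.
\]
A lane that is not playing proposes $0$.

\begin{algorithm}[H]
\caption{The Relay-OMT (ROMT) Algorithm}
\begin{algorithmic}[1]
\STATE \textbf{Alarm:} follow the base through round $\tau+\ell$, with $\tau$ given by \eqref{eq:tau}.
\STATE \textbf{Plan:} solve \eqref{eq:plan}, and draw $I$ uniformly from $\{1,\dots,m\}$.
\FOR{$t=\tau+\ell+1,\tau+\ell+2,\dots$}
\STATE \textbf{Actual decision:} reject if $p_t\le\lambda_t:=\max(\lambda_t^\base,\xi^I_t)$.
\STATE \textbf{Virtual update:} update the base and the records of every playing lane.
\STATE \textbf{Check:} each lane with $x_i>0$ and age $j\ge\ell$ must satisfy $\hat V^i_j+2j/k\le\beta_iR^i_j$.
\STATE \textbf{Halt:} if a check fails, or the base has made more than $k^4$ rejections since round $\tau$, then no lane plays or starts again.
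\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Finite-sample FDR control and bounded overhead}

\begin{theorem}[Safety of ROMT]\label{thm:safe}
For every base procedure, every valid stream and every $T$:
\begin{enumerate}
\item[(i)] ROMT rejects every hypothesis that the base rejects;
\item[(ii)] $\FDR_T\le\FDR_T^\base+\eta$;
\item[(iii)] $\Delta_T\ge-(a+b)\eta/2$.
\end{enumerate}
Moreover, if $R_T^\base\to\infty$ almost surely, then $\FDR_T-\FDR_T^\base\to0$.
\end{theorem}

The proof is deferred to Appendix~\ref{app:safe}.

\begin{remark}[Two ways to use the wrapper]
With $\eta=1$ and the base at level $\alpha$, ROMT keeps the containment and asymptotic FDR guarantees of DOMT, and improves the overhead from $O(\sqrt T)$ to $O(1)$; compare \cite[Theorems 3 and 5]{HZKW}. With $\eta<\alpha$ and the base at level $\alpha-\eta$, it also controls the FDR at $\alpha$ in finite samples. The $O(\sqrt T)$ bound on extra false rejections in \cite[Theorem 4]{HZKW} is not kept. When $G$ is Lipschitz, no linear reduction is compatible with it.
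\end{remark}

\section{The advantage of the Relay-OMT algorithm}\label{sec:adv}

We now show that the bounds of Section~\ref{sec:limits} are attained.

\begin{theorem}[Optimal regret reduction]\label{thm:main}
Fix any $(\pi,G)$ in the bursty model and a depleted base. As $\min(T_0,T-T_0)\to\infty$, ROMT satisfies
\begin{equation}
\E[\Reg_T^\base]-\E[\Reg_T^{\mathrm{ROMT}}]\ \ge\ (1-\epsilon)\,\Gamma_\eta\Big(T-T_0-\frac{\log T_0}{K}\Big)_+-o(T-T_0).
\end{equation}
\end{theorem}

\textit{Proof Sketch.} With probability at least $1-\epsilon-o(1)$, the alarm rings within $(1+o(1))\log T_0/K$ rounds after the burst begins. Planning and starting all lanes take $o(\log T_0)$ further rounds. The margin $7/k$ gives every check a positive drift, so a halt is unlikely. The average gain of the lanes is then at least $\Gamma_\eta-o(1)$ per round. The full proof is in Appendix~\ref{app:main}.

Take the base that never rejects, and $\eta=\alpha$. By Theorem~\ref{thm:safe}, ROMT then meets the hypotheses of Theorem~\ref{thm:upper}(ii) with $\nu=0$. In pure environments the two bounds differ only by the factor $1-\epsilon$. In the setting of \cite[Theorem 6]{HZKW} we obtain the following.

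\begin{corollary}[From $\sqrt T$ to $T$]\label{cor:linear}
Let $G$ be $L$-Lipschitz and not uniform, with $L\alpha<1$. Let $T_0=\lfloor\rho T\rfloor$ with $\rho\in(0,1)$, and let $b/a>M^\dagger$.
\begin{enumerate}
\item[(i)] Around LOND or LORD at level $\alpha$, ROMT with $\eta=1$ has
\[
\Delta_T\ge(1-\epsilon)(1-\rho)\,T\max h-o(T)=\Omega(T).
\]
\item[(ii)] Around LOND at level $\epsilon\alpha$, ROMT with $\eta=(1-\epsilon)\alpha$ has $\FDR_t\le\alpha$ for all $t$ on every valid stream. Its expected regret is below that of level-$\alpha$ LOND, LORD and their DOMT versions by at least
\[
(1-\epsilon)^2(1-\rho)\,\Gamma_\alpha T-o(T)=\Omega(T).
\]
\end{enumerate}
\end{corollary}

\begin{remark}[The cost of a cold start]
Assuming $G(x)\ge\mu x$ near zero, \cite{HZKW} requires $b/a$ to exceed
\[
M^*(\rho)=\frac{\pi}{\mu(1-\pi)}+\frac1{\mu(1-\pi)}\,\frac{\sqrt\rho}{1-\sqrt\rho}.
\]
Since $L_F\ge\pi+(1-\pi)\mu$, in a pure environment $M^\dagger$ is at most the first term. The second term is therefore a feature of DOMT. The intrinsic cost of a cold start, under bounded overhead, is the loss of the first $\log T_0/K$ rounds of the burst.
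\end{remark}

\begin{remark}[Why the gain is an expectation]
Suppose the environment is pure and $\alpha<\bar\pi/L_F$. Inequality \eqref{eq:qbound} with $d=0$ shows that a level-$\alpha$ procedure can have a non-vanishing average threshold with probability at most $\alpha L_F/\bar\pi+o(1)$. For weak signals, FDR control thus confines any linear gain to a small fraction of runs, as it does offline \cite{NW,HR}. Corollary~\ref{cor:linear}(i) is not subject to this restriction.
\end{remark}

Theorem~\ref{thm:main} is asymptotic and concerns one burst. A second wrapper removes both restrictions, with a possibly smaller constant and a known horizon. For a distribution $Q$ on $(0,1]$, let $\pi_k(Q)=\min_WkQ(W)$, the minimum being over the $k$ equal bins, and let $H_k(Q)=\sup_{x\in[0,1]}\{bQ(x)-c\,\pi_k(Q)x\}$.

\begin{theorem}[Finite-sample reduction on arbitrary streams]\label{thm:any}
Fix integers $T,k\ge1$, $\eta\in(0,1]$, $\epsilon>0$ and any base. There is a wrapper, with running time polynomial in $T$ and $k$, that has the following properties on every valid stream. It keeps all rejections of the base. For $t\le T$ it satisfies $\FDR_t\le\FDR^\base_t+\eta$ and $\Delta_t\ge-\epsilon$. For every partition of $\{1,\dots,T\}$ into intervals $I_1,\dots,I_J$,
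\[
\Delta_T\ge\eta\Big[\sum_{j=1}^J|I_j|\,H_k(F_j)-b\,\E R_T^\base-ck(4\Lambda+2)\sqrt{JT}\Big].
\]
Here $F_j$ is the average of the marginal laws of $p_t$ over $I_j$, and $\Lambda=\log(2kT^3(1+bT/\epsilon))$.
\end{theorem}

\begin{remark}[Wrapping DOMT itself]
Take DOMT as the base. The new wrapper is never worse than DOMT by more than $\epsilon$, so it inherits \cite[Theorem 6]{HZKW} in every case, including uniform $G$ and $b/a\le M^\dagger$. In the setting of Corollary~\ref{cor:linear}, taking $J=2$ and $k=\lceil\log T\rceil$ gives a further reduction of $\eta(1-\rho)T\max h-o(T)$. See Appendix~\ref{app:any}.
\end{remark}

\section{A worked example}

Let $G(x)=2x-x^2$, $\pi=\rho=1/2$, $a=b=1$ and $\alpha=0.05$. This environment is pure and $L\alpha=0.1$. Since $\mu\le2$, we have $M^*(1/2)>2.9$, so the theorem of \cite{HZKW} gives nothing. On the other hand, $M^\dagger=1/2$, $h(x)=x(1-x)/2$ and $q(x)=1/(3-x)$. By Lemma~\ref{lem:rate},
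\[
\Gamma_1=\tfrac18,\qquad \Gamma_{0.05}=0.05\max_{x\in[0,1]}\tfrac12x(1-x)(3-x)\approx0.0158 .
\]
To first order, the optimal reduction is $T/16$ under the containment, overhead and asymptotic FDR requirements of \cite{HZKW}. It is about $0.0079\,T$ under finite-sample FDR control.

\section{Conclusion}

Above the critical ratio $M^\dagger$, the weighted regret after a cold start can be reduced at the linear rate $\Gamma_\alpha$, after a delay of $\log T_0/K$ rounds. Neither quantity can be improved by a guarantee that depends only on the law of the $p$-values. The converse for the delay holds on average over $T_0$. Our FDR guarantee is for deterministic horizons and uses exact conditional uniformity of the nulls. The parameters of ROMT were chosen for a short proof and are far too large for practice, and we report no experiments. Attaining the optimal constant at moderate horizons remains open.

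\appendix
\section*{Organization of the Appendix}

Appendix~\ref{app:limits} proves the converse bounds, Appendix~\ref{app:safe} the safety guarantees, and Appendix~\ref{app:adv} the regret reductions. We use three standard inequalities.
\begin{itemize}
\item \textbf{Ville.} A nonnegative supermartingale started at $1$ ever reaches $y$ with probability at most $1/y$.
\item \textbf{Hoeffding.} A centered variable $X$ in an interval of length $w$ has $\E e^{\theta X}\le e^{\theta^2w^2/8}$.
\item \textbf{DKW} \cite{Massart}. For $\ell$ i.i.d.\ observations, $\P(\|\hat F-F\|_\infty>y)\le2e^{-2\ell y^2}$.
\end{itemize}

\section{Deferred Proofs for Section \ref{sec:limits}}\label{app:limits}

\subsection{Proof of Lemma \ref{lem:rate} (Properties of the Rate)}

\begin{proof}
(a) The upper bounds on $\Gamma_\eta$ are immediate. Since $q\le1$, it is feasible to let $X$ be a maximizer of $h$ with probability $\eta$, and $0$ otherwise. If $X$ is feasible at level $u$, replacing it by $0$ independently with probability $1-\eta/u$ makes it feasible at level $\eta$.

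(b) The bound $F(x)\le L_Fx$ passes to the concave majorant, so $\sup_xF^*(x)/x=L_F$. Hence $\max h>0$ if and only if $bL_F>c\bar\pi$, which is $b/a>M^\dagger$. Now use (a).

(c) We have $\E h(X)\le\sup_{x>0}(h(x)/q(x))_+\,\E q(X)$. Conversely, $q(x)\ge\bar\pi/L_F\ge\eta$ for $x>0$. We may therefore take $X=x$ with probability $\eta/q(x)$, and $0$ otherwise.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper} (Upper Bound on the Gain)}

\begin{proof}
\textbf{Step 1: A finite-sample bound.} Fix an integer $d\in[0,n]$ and $\zeta\in(0,1/4]$. Let $R^{\mathrm{early}}$ count the rejections in $(T_0,T_0+d]$, and let $r=\E R^{\mathrm{early}}$. We claim that $\FDR_T\le\alpha$ implies
\begin{equation}\label{eq:finite}
\E\,\Gain_T\le(n-d)\Gamma_\alpha+br+nbF^*(\zeta)+\frac{2b(\sqrt n+r)}{\alpha\zeta}.
\end{equation}
The rounds up to $T_0+d$ contribute at most $br$, so we may assume $n':=n-d\ge1$. In the rest of this step, sums run over $(T_0+d,T]$. Let $R'$ and $V'$ count the rejections and false rejections there, and put
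\[
X=\frac1{n'}\sum\lambda_t,\qquad \mathcal D=|V'-\pi n'X|+\Big|R'-\sum F(\lambda_t)\Big|+R^{\mathrm{early}}.
\]
Each absolute value is that of a centered martingale with variance at most $n/4$. Hence $\E\mathcal D\le\sqrt n+r$. By concavity, $\sum F(\lambda_t)\le n'F^*(X)$.

All rejections up to $T_0$ are false, so deleting them cannot increase the FDP. On $\{X\ge\zeta\}$ this gives
\[
\FDP_T\ge\frac{V'}{\max(1,R'+R^{\mathrm{early}})}\ge\frac{\pi n'X-\mathcal D}{n'F^*(X)+\mathcal D}\ge q(X)-\frac{2\mathcal D}{n'\zeta}.
\]
The middle inequality is trivial if its right side is nonpositive, and otherwise $V'\ge1$. The last one uses $\pi=\bar\pi$, $q\le1$ and $F^*(X)\ge\zeta$. Thus $X'=X\1\{X\ge\zeta\}$ satisfies
\begin{equation}\label{eq:qbound}
\E q(X')\le\alpha+\frac{2(\sqrt n+r)}{n'\zeta}.
\end{equation}
By Lemma~\ref{lem:rate}(a), $n'\,\E h(X')\le n'\Gamma_\alpha+2b(\sqrt n+r)/(\alpha\zeta)$. The expected gain after round $T_0+d$ is
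\[
\E\sum\big(bF(\lambda_t)-c\pi\lambda_t\big)\le n'\,\E h(X)\le n'\,\E h(X')+nbF^*(\zeta).
\]
This proves \eqref{eq:finite}. Part (i) follows by taking $d=0$, then $n\to\infty$, then $\zeta\to0$.

\textbf{Step 2: Early rejections are rare.} For (ii), put
\[
A=(1-\nu)\log N,\qquad d=\min\{n,\lfloor(1-2\zeta)A/K\rfloor\},\qquad Z_j=\sum_{t=T_0+1}^{T_0+j}\log f(p_t).
\]
Let $\P_\infty$ be the all-null law. On the coins and the first $T_0+j$ $p$-values, $\P_{T_0}$ has density $e^{Z_j}$ with respect to $\P_\infty$. For $1\le j\le d$ it follows that
\[
\P_{T_0}(\text{reject }T_0+j)\le e^{(1-\zeta)A}\,\P_\infty(\text{reject }T_0+j)+\P_{T_0}\Big(\max_{i\le d}Z_i>(1-\zeta)A\Big).
\]
The increments of $Z$ are i.i.d.\ and integrable with mean $K$, because $f\ge\pi$ and $K<\infty$. By the strong law the last term tends to zero, and it does not depend on $T_0$. For large $N$, the average over $T_0$ of the other term is at most $e^{(1-\zeta)A}\,\E_\infty V_{3N}/N=O(e^{-\zeta A})$. Hence the average of $r$ over $T_0$ is $o(n)$.

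\textbf{Step 3: Conclusion.} If $d<n$, then $A/K\le2n$. In all cases, therefore,
\[
n-d\le(n-A/K)_++4\zeta n+1 .
\]
Average \eqref{eq:finite} over $T_0$, let $\min(N,n)\to\infty$, and then let $\zeta\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:below} (Below the Critical Ratio)}

\begin{proof}
Here $L_F<\infty$ and $g:=c\bar\pi-bL_F>0$. The quantities $\Sigma=\sum_{T_0<t\le T}\E\lambda_t$ and $C_0$ depend only on the law of the $p$-values, so they agree in the two environments. In both, $\E\,\Gain_T^\base\ge-aC_0$. In the pure twin,
\[
-B-aC_0\le\E\,\Gain_T\le\sum_{T_0<t\le T}\E[bF(\lambda_t)-c\bar\pi\lambda_t]\le-g\Sigma .
\]
In the original environment, $\Delta_T\le bL_F\Sigma+aC_0\le bL_F(B+aC_0)/g+aC_0$.
\end{proof}

\section{Deferred Proofs for Section \ref{sec:alg}}\label{app:safe}

\subsection{A Crossing Bound}

\begin{lemma}\label{lem:cross}
Let $(D_j)$ be a martingale with $D_0=0$ and increments in a fixed interval of length at most $2k$. Then $\P(D_j\ge j/k\text{ for some }j\ge k^5)\le e^{-k/2}$.
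\end{lemma}

\begin{proof}
By Hoeffding's bound with $\theta=k^{-3}$, the process $\exp(D_j/k^3-j/(2k^4))$ is a supermartingale. On the stated event it reaches $e^{k/2}$. Apply Ville's inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm:safe} (Safety of ROMT)}

\begin{proof}
Part (i) holds because $\lambda_t\ge\lambda_t^\base$. Call a rejection \textit{extra} if the base does not make it.

Let $\mathcal H_t$ be generated by the coins of the base, and by the stream and the lanes' draws through round $t$. It does not include $I$. The time $\sigma=\tau+\ell$ is a stopping time, and there are no extra rejections by round $T$ if $\sigma\ge T$. Otherwise we condition on $\mathcal H_\sigma$, which fixes $k$, $W$ and the plan. Neither the lanes nor the halting rule use $I$. Hence $I$ is conditionally uniform and independent of everything that they record, and of the states.

\textbf{Step 1: The records bound the false rejections.} Let $V^i_j$ count the nulls among the $R^i_j$ rejections of lane $i$. Continue the lane's draws forever, ignoring any halt. Summing over its first $j$ rounds, define
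\[
D^i_j=\sum_t(1-Y_t)\big(\1\{p_t\le\xi^i_t\}-k\,\xi^i_t\,\1\{p_t\in W\}\big).
\]
The stream is valid and $W$ has length $1/k$, so $D^i$ is a martingale. Its increments lie in $[-k,1]$. All terms of $\hat V^i_j$ are nonnegative, and therefore
\begin{equation}\label{eq:VD}
V^i_j\le\hat V^i_j+D^i_j .
\end{equation}
By Lemma~\ref{lem:cross}, the event $\mathcal B_i=\{D^i_j\ge j/k\text{ for some }j\ge\ell\}$ has conditional probability at most $e^{-k/2}$.

\textbf{Step 2: At most one lane is unchecked.} Let $j_i$ be the actual age of lane $i$ after round $T$. Lanes start $\ell$ rounds apart and halt together. Thus at most one lane has $1\le j_i\le\ell$; call it \textit{young}. A lane with $j_i=0$ or $x_i=0$ has zero records. Call every remaining lane \textit{mature}.

A mature lane of age $j>\ell$ played its $j$th round, so it passed the check at age $j-1$:
\begin{equation}\label{eq:passed}
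\hat V^i_{j-1}+2(j-1)/k\le\beta_iR^i_{j-1}\le\beta_iR^i_j,\qquad\text{where }(j-1)/k\ge k^4 .
\end{equation}

\textbf{Step 3: FDR.} For a mature lane, outside $\mathcal B_i$, \eqref{eq:VD} and \eqref{eq:passed} give
\[
V^i_j\le V^i_{j-1}+1\le\hat V^i_{j-1}+(j-1)/k+1\le\beta_iR^i_j .
\]
Averaging over $I$, the conditional expected FDP among the extra rejections is at most
\[
\frac1m\sum_i\beta_i+\frac1m+e^{-k/2}\le\Big(\eta-\frac2k\Big)+\frac1k+\frac1k=\eta .
\]
The FDP of a disjoint union is at most the sum of the two FDPs. This proves (ii).

\textbf{Step 4: Overhead.} For a mature lane, \eqref{eq:passed} gives
\[
\hat V^i_j\le\hat V^i_{j-1}+k\le\beta_iR^i_j\le(b/c)R^i_j .
\]
The young lane has $\hat V^i_{j_i}\le k\ell$. On every path, therefore,
\[
\frac1m\sum_i\big(bR^i_{j_i}-c\hat V^i_{j_i}\big)\ge-\frac{ck\ell}m=-\frac ck .
\]
Whether a lane plays in round $t$ is determined by $\mathcal H_{t-1}$. Hence $j_i$ is a bounded stopping time for $D^i$, and $\E[D^i_{j_i}\mid\mathcal H_\sigma]=0$. Together with \eqref{eq:VD}, this yields
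\begin{equation}\label{eq:cond}
\E[\Gain_T-\Gain_T^\base\mid\mathcal H_\sigma]\ge-c\eta/2 ,
\end{equation}
since $k\ge2/\eta$. This proves (iii).

Finally, suppose $R^\base_T\to\infty$. Then either $\tau=\infty$ or the lanes halt, so there are finitely many extra rejections. Hence $\FDP_T-\FDP_T^\base\to0$ almost surely, and bounded convergence applies.
\end{proof}

\section{Deferred Proofs for Section \ref{sec:adv}}\label{app:adv}

\subsection{Proof of Theorem \ref{thm:main} (Optimal Regret Reduction)}\label{app:main}

\begin{proof}
If $n\le\log T_0/K$, the claim follows from Theorem~\ref{thm:safe}(iii). Assume $\log T_0<Kn$. Fix $\zeta>0$ and put $d=\lceil(1/K+\zeta)\log T_0\rceil$. Below, $o(1)$ refers to $T_0\to\infty$ and is uniform in $T$.

\textbf{Step 1: The alarm is timely.} Under the all-null law, each product in \eqref{eq:tau} is a nonnegative martingale started at $1$. Ville's inequality and a union bound give
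\[
\P(\tau\le T_0)\le\epsilon\sum_{s,r}\omega_s2^{-r}=\epsilon .
\]
Let $f_j\ge\pi$ be the average of $f$ over the dyadic cells of length $2^{-j}$. Then $\int f\log f_j=\int f_j\log f_j$, and $f_j\to f$ almost everywhere. Fatou's lemma gives $\liminf_j\int f\log f_j\ge K$. Approximating $f_j$ by rational-valued densities, we find an $r$ with
\[
K_r:=\int f\log\phi_r>\frac1{1/K+\zeta}.
\]
By the law of large numbers, $\sum_{t=T_0+1}^{T_0+d}\log\phi_r(p_t)=(K_r+o_P(1))d$. With probability tending to one, this exceeds $\log(2^r/(\epsilon\,\omega_{T_0+1}))=(1+o(1))\log T_0$. Thus
\[
\P(T_0<\tau\le T_0+d)\ge1-\epsilon-o(1).
\]
On this event $k_-\le k\le k_+$, where
\[
k_-=(\log T_0)^{1/13},\qquad k_+=\lceil2/\eta\rceil+(\log(T_0+d))^{1/13}.
\]
Note that $k_-\to\infty$ and $k_+^{12}=o(\log T_0)$.

\textbf{Step 2: The estimates are accurate.} Define
\[
\mathcal E=\{T_0<\tau\le T_0+d,\ \|\hat F-F\|_\infty\le k^{-2}\}\in\mathcal H_\sigma .
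\]
On $\{T_0<\tau<\infty\}$, the observations after $\tau$ are conditionally i.i.d.\ from $F$. The DKW inequality bounds the conditional probability that the last condition fails by $2e^{-2k}$. Hence $\P(\mathcal E)\ge1-\epsilon-o(1)$.

Let $y_i$ be the mean of $F(\xi^i_t)$ over the draw. On $\mathcal E$, using \eqref{eq:draw} for the last bound,
\begin{equation}\label{eq:acc}
\|\hat F^*-F^*\|_\infty\le\frac1{k^2},\quad |\hat\pi-kF(W)|\le\frac2k,\quad|\hat\pi-\pi_k(F)|\le\frac2k,\quad y_i\ge\hat F^*(x_i)-\frac1{k^2}.
\end{equation}
Also $\pi_k(F)\ge\bar\pi$. For almost every $x$, the average of $f$ over the bin containing $x$ tends to $f(x)$. Therefore $\pi_k(F)\to\bar\pi$ as $k\to\infty$.

\textbf{Step 3: The plan is nearly optimal.} Fix $\delta\in(0,1)$, and take a feasible $X$ with $\E h(X)\ge\Gamma_\eta-\delta$. Round $X$ down to a fine grid, and move the atoms with $h\le0$ to zero. Since $q$ is nondecreasing and $h$ is uniformly continuous, we obtain finitely many points $z_j>0$ with $h(z_j)>0$, and masses $w_j$, such that
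\[
\sum_jw_j\le1,\qquad\sum_jw_jq(z_j)\le\eta,\qquad\sum_jw_jh(z_j)\ge\Gamma_\eta-2\delta .
\]
Give $\lfloor(1-\delta)w_jm\rfloor$ lanes the target $\lceil kz_j\rceil/k$, and give the others the target $0$. By Step 2, the values of $\hat h$ and $\hat q$ at these targets converge to $h(z_j)$ and $q(z_j)$, uniformly on $\mathcal E$. For large $T_0$ this plan is thus feasible in \eqref{eq:plan}. Its average value is at least $(1-\delta)(\Gamma_\eta-2\delta)-o(1)$. As $\delta$ is arbitrary, the optimal plan satisfies
\begin{equation}\label{eq:value}
\frac1m\sum_i\hat h(x_i)\ge\Gamma_\eta-o(1)\qquad\text{uniformly on }\mathcal E .
\end{equation}

\textbf{Step 4: A halt is unlikely.} Condition on $\mathcal H_\sigma$ and work on $\mathcal E$. For a lane with $x_i>0$, continued forever, the variables
\[
A^i_t=\beta_i\1\{p_t\le\xi^i_t\}-k\,\xi^i_t\,\1\{p_t\in W\}\in[-k,1]
\]
are i.i.d. Recall that $\beta_i\le1$ and $\beta_i\hat F^*(x_i)=\hat\pi x_i+7/k$. By \eqref{eq:acc}, their mean is
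\[
\beta_iy_i-x_ikF(W)\ge\Big(\hat\pi x_i+\frac7k-\frac1{k^2}\Big)-\Big(\hat\pi x_i+\frac2k\Big)\ge\frac4k .
\]
Apply Lemma~\ref{lem:cross} to the partial sums of $\E A^i_t-A^i_t$, and take a union bound over the lanes. Except with probability $k^7e^{-k/2}$, the first $j$ variables of every such lane sum to at least $3j/k$, for all $j\ge\ell$. If also $R^\base_T\le k^4$, then every check up to round $T$ passes, because
\[
\beta_iR^i_j-\hat V^i_j\ge3j/k-k^4\ge2j/k .
\]
In that case the base does not trigger a halt either. Markov's inequality gives $\P(R_T^\base>k_-^4)\le C_0/k_-^4=o(1)$. Writing $\mathcal N$ for the event of no halt by round $T$, we conclude that
\begin{equation}\label{eq:nohalt}
\P(\mathcal E\cap\mathcal N)\ge1-\epsilon-o(1).
\end{equation}

\textbf{Step 5: Summing the gains.} On $\mathcal E^c$ we use \eqref{eq:cond}. On $\mathcal E$ we use the pathwise bound
\[
\Gain_T-\Gain^\base_T\ge\sum_{t\le T}\big(b-c(1-Y_t)\big)\1\{p_t\le\xi^I_t\}-bR^\base_T .
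\]
Suppose $\mathcal E$ holds, $I=i$, and lane $i$ plays in round $t$. Given this and $\mathcal H_{t-1}$, the $t$th summand has mean $by_i-c\pi x_i$. This is zero if $x_i=0$. If $x_i>0$, then \eqref{eq:acc} and $\pi\le\pi_k(F)$ give
\[
by_i-c\pi x_i\ge b\hat F^*(x_i)-b/k^2-c(\hat\pi x_i+2/k)\ge\hat h(x_i).
\]
If lane $i$ does not play, the summand is zero. Hence
\[
\Delta_T\ge\E\Big[\1_{\mathcal E}\,\frac1m\sum_ij_i\,\hat h(x_i)\Big]-bC_0-\frac{c\eta}2 .
\]
Every $\hat h(x_i)$ is nonnegative, so we may restrict the expectation to $\mathcal E\cap\mathcal N$. There $j_i\ge(T-\tau-m\ell)_+\ge(n-d-k_+^{12})_+$. For large $T_0$, since $\log T_0<Kn$,
\[
(n-d-k_+^{12})_+\ge(n-\log T_0/K)_+-2\zeta Kn .
\]
With \eqref{eq:value} and \eqref{eq:nohalt}, this gives
\[
\Delta_T\ge(1-\epsilon)\Gamma_\eta\,(n-\log T_0/K)_+-2b\zeta Kn-o(n).
\]
The algorithm does not depend on $\zeta$, so we may let $\zeta\to0$.
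\end{proof}

\subsection{Proof of Corollary \ref{cor:linear} (From $\sqrt T$ to $T$)}

\begin{proof}
LOND and LORD are depleted at every level up to $\alpha$. Part (i) follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:rate}, since $\Gamma_1=\max h>0$.

For (ii), LOND at level $\epsilon\alpha$ uses $\lambda_t=\epsilon\alpha\gamma_t\max(1,R_{t-1})$ with $\sum_t\gamma_t\le1$. On any valid stream its FDR is at most
\[
\sum_t\E\frac{\1\{Y_t=0,\ p_t\le\lambda_t\}}{\max(1,R_{t-1})}\le\epsilon\alpha .
\]
Theorem~\ref{thm:safe}(ii) then gives $\FDR_t\le\alpha$ for ROMT. By Lemma~\ref{lem:rate}(a), $\Gamma_\eta\ge(1-\epsilon)\Gamma_\alpha$. Theorem~\ref{thm:main} therefore shows that ROMT has expected gain at least $(1-\epsilon)^2(1-\rho)\Gamma_\alpha T-o(T)$. DOMT adds $O(t^{-1/2})$ to the threshold of its base, and $F$ is Lipschitz. Hence every comparator has $\E\,\Gain_T\le b\,\E R_T=O(\sqrt T)$.
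\end{proof}

\subsection{Proof of Theorem \ref{thm:any} (Finite-Sample Reduction on Arbitrary Streams)}\label{app:any}

\begin{proof}
It suffices to treat $\eta=1$. For general $\eta$, toss one coin at the start, use the wrapper below with probability $\eta$, and otherwise follow the base. This multiplies $\Delta_t$ by $\eta$ and adds at most $\eta$ to the FDR.

\textbf{Step 1: The wrapper.} An expert is a triple $i=(S,x,W)$. Here $S\subseteq\{1,\dots,T\}$ is a nonempty interval, $x\in\{0,1/T,\dots,1\}$, and $W$ is one of the $k$ bins. There are $N\le2kT^3$ experts. Expert $i$ is awake in round $t$ if $t\in S$. It has rate $\theta_i=1/(4ck\sqrt{|S|})$ and initial weight $u_{0,i}=1/N$.

In round $t$, choose the awake expert $i$ with probability
\[
P_{t,i}=\frac{\theta_iu_{t-1,i}}{1/\epsilon+\sum_{j\text{ awake}}\theta_ju_{t-1,j}},
\]
and use the threshold $\max(\lambda^\base_t,x)$. With the remaining probability use $\lambda_t^\base$. After seeing $p_t$, compute
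\[
z_{t,i}=b\,\1\{\lambda^\base_t<p_t\le x\}-ck\,(x-\lambda_t^\base)_+\1\{p_t\in W\},\qquad\bar z_t=\sum_{i\text{ awake}}P_{t,i}z_{t,i}.
\]
Multiply the weight of each awake expert by $1+\theta_i(z_{t,i}-\bar z_t)$, and leave the other weights unchanged. All scores lie in $[-ck,b]$. Hence $|\theta_i(z_{t,i}-\bar z_t)|\le1/(2\sqrt{|S|})$, and the weights stay positive.

Condition on the past and on $Y_t$. If $Y_t=0$, the variable $k(x-\lambda^\base_t)_+\1\{p_t\in W\}$ has the same mean as the indicator of an extra rejection at threshold $x$. If $Y_t=1$, it is nonnegative and no false rejection can occur. Therefore $\Delta_t\ge\E\sum_{s\le t}\bar z_s$.

\textbf{Step 2: The total weight.} By the definition of $P_{t,i}$, with sums over awake experts, the total weight changes in round $t$ by
\[
\sum_i\theta_iu_{t-1,i}z_{t,i}-\bar z_t\sum_i\theta_iu_{t-1,i}=\bar z_t/\epsilon .
\]
The total weight after round $t$ is thus $1+\epsilon^{-1}\sum_{s\le t}\bar z_s$. It is positive, so $\Delta_t\ge-\epsilon$. It is at most $1+bT/\epsilon$, so $\log(u_{T,i}/u_{0,i})\le\Lambda$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, every expert satisfies
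\begin{equation}\label{eq:prod}
\sum_{t\in S}(z_{t,i}-\bar z_t)\le\frac{\Lambda+1/4}{\theta_i}=ck(4\Lambda+1)\sqrt{|S|}.
\end{equation}

\textbf{Step 3: Choosing the experts.} For $S=I_j$, take a bin $W$ attaining $\pi_k(F_j)\le1$. Rounding $x$ up to the grid lowers $bF_j(x)-c\,\pi_k(F_j)x$ by at most $c/T$. Hence some expert $i$ with interval $I_j$ has
\[
\sum_{t\in I_j}\E z_{t,i}\ge|I_j|\big(H_k(F_j)-c/T\big)-b\sum_{t\in I_j}\P(p_t\le\lambda_t^\base).
\]
Combine this with \eqref{eq:prod} and sum over $j$. The bounds $\sum_j\sqrt{|I_j|}\le\sqrt{JT}$ and $c\le ck\sqrt{JT}$ give the theorem.
\end{proof}

For the remark after the theorem, split the horizon at $T_0$. The first interval has $H_k=0$. On the second, $H_k(F)\to\max_x\{bF(x)-c\bar\pi x\}=\max h$ as $k\to\infty$, because a function and its concave majorant have the same maximum. With DOMT as the base and $k=\lceil\log T\rceil$, the other terms are $O(\sqrt T\log^2T)$.

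\end{document}
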